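# Inheriting the Second Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to obtain a small model is to train a large "teacher" that interpolates the labeled data, and then fit a small "student" to the teacher's predictions on unlabeled inputs. Cotter et al. (2021) proposed this as a use for double descent, on the premise that the teacher is more accurate than a small model trained directly. We ask whether that premise is enough to make the student better too.

For regression with Gaussian random features, we prove that it is, up to a remainder worth 50 labeled examples. With $n$ labels and ample unlabeled data, a student of width $m\le n-4$ keeps at least a fraction $3m/(4n)$ of its teacher's advantage over direct training, less that remainder. This holds at finite sample sizes for every feature spectrum, target, noise level and teacher width $M\ge n+2$. The fraction cannot be raised beyond about $m/n$, and the statement fails for teachers on the first descent.

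## 1 Introduction

As a model gets wider, its test error often falls, rises to a peak where the model can just fit the training set, and then falls again [2]. The best models may therefore be too large to deploy. Cotter et al. [4] suggested passing their accuracy on to a small model in three steps:

1. Train a teacher, far beyond the peak, on $n$ labeled examples.
2. Let it label a much larger set of fresh inputs.
3. Train a narrow student of the same architecture on those labels.

They assume that the teacher clearly beats every model in the classical regime, before the peak. In most of their experiments, narrow students then beat identical models trained on the original labels. Does this outcome follow from the assumption?

There is good reason to doubt it. A directly trained model of width $m\ll n$ is already nearly the best in its class: only about $m/n$ of its risk is estimation error. The student wins only if it inherits even less error from the teacher. Moreover, the two share an architecture, so the directions that the student can represent are those that the teacher uses most, including when it fits noise.

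We show that an interpolating teacher nevertheless passes on only the small share required. Our contributions, all for Gaussian random features and squared loss, are: (i) a bound in which the teacher's risk reaches the student multiplied by $m/(n-1)$ (Theorem 1); (ii) a proof that the student beats direct training essentially whenever the teacher does (Theorem 2); and (iii) examples showing that this is nearly tight, and that it fails for teachers in the classical regime (Section 4).

### 1.1 Illustration

Take isotropic features in dimension $p=1250$, a noiseless target of unit norm, $n=1000$ labels and student width $m=50$. The best model of this width has expected risk $0.96$, and direct training adds about $0.051$ to it. The infinitely wide teacher has risk $0.2$.

A bound that charges the student for the teacher's whole error allows an excess of $0.2$, so it cannot show that distillation helps. The true excess is $(m/p)\cdot 0.2=0.008$, because the student's span is a uniformly random subspace. For a decaying spectrum, that span instead concentrates on the leading eigendirections. We must then understand where the teacher puts its errors.

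## 2 Distillation

Distillation is often explained by the information in soft labels [8]. Cotter et al. [4] appeal instead to the teacher's accuracy. Their classification bound adds the teacher's error to the student's with coefficient one, and makes no comparison with direct training. Kaplun et al. [11] show that even inaccurate interpolators can teach well when the student class contains the Bayes classifier. Our students are too small to represent the target.

Several papers study linear teachers and students. Ildiz et al. [9] analyze two stages of ridgeless regression. W. Wu et al. [16] compare distillation with direct training for one-pass SGD, and obtain gains under conditions on spectral decay. Xie et al. [17] show that distilling from a generalized linear model reduces the variance of SGD for a student that uses a subset of its covariates.

The closest work is that of D. Wu et al. [15], who derive a deterministic equivalent for the student's risk in two-stage random feature ridge regression, building on [5]. They use it to find when the student beats the *teacher*. We compare their guarantee with ours in Section 3.

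Our model is that of Maloney et al. [12] and Bach [1]. The approximate mode-by-mode formulas in [5, 14] suggested the form of Lemma 4, and Lemma 5 is a one-sided relative of the approximations to expected projections in [6]. Our inequalities need no condition on the spectrum.

## 3 A Better Interpolating Teacher Suffices

Inputs are $x\sim\mathcal N(0,I_p)$, and labels are $y=\langle v,x\rangle+\sigma\epsilon$ with independent standard Gaussian noise $\epsilon$. The predictor $x\mapsto\langle f,x\rangle$ has risk
$$R(f)=\sigma^2+\|f-v\|^2 .$$
A random feature is a map $x\mapsto\langle g,x\rangle$ with $g\sim\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ is positive definite. Arbitrary nonsingular covariances for $x$ and $g$ reduce to this case by a change of basis. Unless stated otherwise, we assume only that
$$1\le m\le n-4,\qquad p\ge n+2,\qquad n+2\le M\le\infty,\qquad m+2\le n^u\le\infty .$$

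We compare three models.

- The **teacher** has $M$ independent features, and interpolates the $n$ labeled examples with weights of minimum norm. For $M=\infty$ it is the kernel interpolator $\Lambda X^\top(X\Lambda X^\top)^{-1}y$, where $X$ and $y$ hold the training inputs and labels.
- The **direct model** has $m$ fresh features, and is fitted to the same examples by least squares.
- The **student** has those $m$ features, and is fitted by least squares to the teacher's predictions on $n^u$ fresh inputs. For $n^u=\infty$ it minimizes the population loss.

Let $R^t$, $R^d$ and $R^s$ be their risks, averaged over data and features. Let $R^*$ be the expected risk of the best predictor in the span of the $m$ features, and let $A=R^*-\sigma^2$ be its approximation error. The usual formula for Gaussian least squares gives
$$R^d-R^*=\frac{m\,R^*}{n-m-1}=\rho R^d,\qquad\text{where }\ \rho=\frac m{n-1}. \tag{1}$$
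Our first result says that the student's excess risk has almost the same form, with the teacher's risk in place of $R^d$.

**Theorem 1.** *For all $\Lambda$, $v$ and $\sigma$,*
$$R^s-R^*\le\underbrace{\rho R^t}_{\text{Inherited variance}}+\underbrace{\frac{m\,A}{4(n-m-3)}}_{\text{Inherited bias}}+\underbrace{\frac{m\,(A+R^t)}{n^u-m-1}}_{\text{Unlabeled sampling}} .$$

The bias term can be about a quarter of $\rho R^d$, so Theorem 1 helps only when the teacher wins by a constant factor. Our main result removes this requirement.

**Theorem 2.** *There is a number $\theta\in[\frac34\rho,\rho]$, depending only on $\Lambda$, $m$ and $n$, such that for all $v$, $\sigma$, $M$ and $n^u$,*
$$\underbrace{R^d-R^s}_{\text{Student's advantage}}\ \ge\ \theta\underbrace{(R^d-R^t)}_{\text{Teacher's advantage}}-\ \frac{50\,m\,A}{(n-m-1)^2}-\frac{m\,(A+R^t)}{n^u-m-1}.$$

**Corollary 1.**

*(a) If $R^t\le R^d$, $n^u=\infty$ and $n-m\ge52$, then $R^s$ is at most the risk of the direct model trained on $n-50$ labels.*

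*(b) Let $0<\varepsilon<1$. If $R^t\le(1-\varepsilon)R^d$, $n-m-1\ge200/\varepsilon$ and $n^u-m-1\ge8n/\varepsilon$, then $R^s-R^*\le(1-\varepsilon/4)(R^d-R^*)$.*

All proofs are in Appendix A. If the teacher beats the best classical model by a factor $1-\varepsilon$, as assumed in [4], then (b) applies at every width up to $n-1-200/\varepsilon$. The student's curve lies below the direct curve over that whole range, and $O(n/\varepsilon)$ unlabeled inputs suffice.

With unlimited unlabeled data, hard labels give the same student up to scale. This is because $\mathbb E[x\,\mathrm{sign}\langle f,x\rangle]=\sqrt{2/\pi}\,f/\|f\|$. Thresholding a teacher $f$ therefore only divides the student by $\sqrt{\pi/2}\,\|f\|$.

The deterministic equivalent of [15] covers non-Gaussian features and holds with high probability, but it does not imply these results. It needs positive ridge penalties and conditions linking them to the spectrum. Its error bound is also additive and of order at least $\|v\|^2/\sqrt m$. This exceeds the entire gap (1) when $m^{3/2}R^d\ll n\|v\|^2$.

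### 3.1 Where the Teacher Puts Its Errors

The student retains a share $S_i$ of the teacher's squared error in eigendirection $i$, and $\sum_iS_i=m$. A rotation argument shows that no direction receives more than $R^t/(n-1)$ of error, apart from the shrinkage of the target's own coordinate in that direction. This gives the term $\rho R^t$.

Shrinkage has two effects on the student. It adds bias, and it also lowers the variance in each direction below $R^t/(n-1)$. Both effects are proportional to the teacher's implicit ridge parameter. We show that the saving pays for the bias when $R^t=R^d$. The remainder in Theorem 2 arises because we bound the two effects by ridge parameters at sample sizes 43 apart.

## 4 Examples

### 4.1 Tightness

**Proposition 1.** *Let $\Lambda=I$, $p=n+2$ and $M=n^u=\infty$. Then*
$$R^d-R^s\le\rho\,(R^d-R^t)+\frac{5\rho}{n+4}R^t .$$
*As $v$ and $\sigma$ vary, $R^t/R^d$ takes every value in $[2/(n-1),\,n-m-1]$.*

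Here the student loses as soon as $R^t>(1+\frac5{n-1})R^d$. By Theorem 2, when $n^u=\infty$ it wins in every problem with $R^t<(1-\frac{67}{n-m-1})R^d$. The threshold on $R^t/R^d$ that guarantees a gain is therefore $1\pm O(1/(n-m))$.

### 4.2 Comparison with Classical Teachers

A teacher of width $M\le n-2$, fitted by least squares, can also be far better than the direct model. It carries no such guarantee.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a problem with $m<M\le n-2$, $p=n+2$ and $n^u=\infty$ in which the least squares teacher gives*
$$R^t\le\varepsilon R^d\qquad\text{and}\qquad R^s-R^*\ge\varepsilon^{-1}(R^d-R^*)>0 .$$

## 5 Conclusions and Future Work

For Gaussian random features, the assumption behind the proposal of [4] also justifies it. An interpolating teacher that beats direct training by more than a vanishing margin produces a student that beats it too. A teacher on the other side of the peak need not do so, however large its margin.

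Our results concern expected squared loss, and the proofs rely on Gaussian symmetry. They do not cover the ReLU features or deep networks used in the experiments of [4]. We also do not know whether the 50-label remainder can be removed, or what the best constant in place of $3/4$ is.

## A Proofs

We treat the noise as an extra coordinate $0$, with $\lambda_0=0$ and $v_0=\sigma$. The design $X$ then has independent standard Gaussian columns $x_0,\dots,x_p\in\mathbb R^n$. The label vector is $y=Xv$, and $R(f)=\|f-v\|^2$. Put
$$K=X\Lambda X^\top,\quad C=\Lambda-\Lambda X^\top K^{-1}X\Lambda,\quad e=\Lambda X^\top K^{-1}y-v,\quad \omega=y^\top K^{-1}y .$$
Write $e^{(j)}$ and $\omega^{(j)}$ for $e$ and $\omega$ when $v$ is the $j$th basis vector. For $a\in\{0,1\}$, define
$$Z^a_{ij}=\big(e^{(j)}_i\big)^2+a\,\omega^{(j)}C_{ii},\qquad N^a_{ij}=\mathbb EZ^a_{ij},\qquad t^a_j=\sum_{i=0}^pN^a_{ij}.$$
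These are finite. Indeed, $\|e\|^2\le2\|v\|^2+2\omega\max_i\lambda_i$, while $\omega^{(j)}\le1/\lambda_j$ for $j\ge1$, and $\mathbb E\omega^{(0)}=\mathbb E\operatorname{tr}K^{-1}<\infty$ because $p\ge n+2$.

Let $P$ be the orthogonal projection onto the span of the student's features. By sign symmetry, $\mathbb EP$ is diagonal. Its entries $S_i\in[0,1]$ satisfy $S_0=0$ and $\sum_iS_i=m$, and $A=\sum_{j\ge1}(1-S_j)v_j^2$.

Let $\mathrm{df}(\kappa)=\sum_{i\ge1}\lambda_i/(\lambda_i+\kappa)$. For real $k\in(0,p)$, define $\kappa_k$ by $\mathrm{df}(\kappa_k)=k$, and put $\kappa_k=0$ for $k\ge p$. Since $\mathrm{df}$ is convex and decreasing, $k\mapsto\kappa_k$ is convex and nonincreasing.

We often use Chebyshev's association inequality: two monotone functions of one real random variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise. In particular, let $s\sim\chi^2_n$ with $n\ge3$, and let $F\ge0$ be such that $sF(s)$ is nondecreasing. Then
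$$(n-2)\,\mathbb EF(s)\le\mathbb E[sF(s)]. \tag{2}$$

**Lemma 1.** *Let $\gamma=1/(M-n-1)\in[0,1]$, $N_{ij}=(1-\gamma)N^0_{ij}+\gamma N^1_{ij}$ and $t_j=\sum_iN_{ij}$. Then $R^t=\sum_jv_j^2t_j$, and*
$$R^s-R^*\le\sum_jv_j^2\sum_iS_iN_{ij}+\frac{m(A+R^t)}{n^u-m-1},$$
*with equality when $n^u=\infty$.*

*Proof.* We decompose the teacher $f$ as in [10]. Given $X$, each of its features splits as $g=\Lambda X^\top K^{-1}Xg+g^\perp$, where $g^\perp\sim\mathcal N(0,C)$ is independent of $Xg$. The teacher's weights depend only on $y$ and the vectors $Xg$. Their squared norm is $y^\top W^{-1}y$, where $W$ is Wishart with scale $K$ and $M$ degrees of freedom, so it has conditional mean $\gamma\omega$. Hence, given $X$, the error $f-v$ has mean $e$ and covariance $\gamma\omega C$. This also holds for $M=\infty$.

Changing the signs of columns of $X$ removes the cross terms $v_jv_k$, and gives
$$\mathbb E(f-v)_i^2=\sum_jv_j^2N_{ij},\qquad v_i\,\mathbb E(f-v)_i=-v_i^2\,\mathbb E[1-\lambda_ix_i^\top K^{-1}x_i]\le0 .$$
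For $n^u=\infty$ the student is $Pf$, with risk $\|(I-P)v\|^2+\|P(f-v)\|^2$. Since $P$ is independent of $f$, the equality follows.

For finite $n^u$, the function $\langle(I-P)f,x\rangle$ acts as independent Gaussian noise in the student's regression. It adds $m\,\mathbb E\|(I-P)f\|^2/(n^u-m-1)$ to the risk. By the last display, $\mathbb E\|(I-P)f\|^2=\sum_{i\ge1}(1-S_i)\mathbb Ef_i^2\le A+R^t$. ∎

### A.1 The Teacher's Error in One Direction

Fix $i\ge1$. Put $K_{-i}=K-\lambda_ix_ix_i^\top$ and $q=x_i^\top K_{-i}^{-1}x_i$. For $j\ne i$, the Sherman–Morrison formula gives
$$Z^0_{ij}=\frac{\lambda_i^2(x_i^\top K_{-i}^{-1}x_j)^2}{(1+\lambda_iq)^2},\quad Z^1_{ij}=\frac{\lambda_i\,x_j^\top K_{-i}^{-1}x_j}{1+\lambda_iq},\quad C_{ii}=\frac{\lambda_i}{1+\lambda_iq},\quad Z^0_{ii}=\frac1{(1+\lambda_iq)^2}. \tag{3}$$
Let $F_0(q)=1+1/(\lambda_iq)$ and $F_1=\sqrt{F_0}$. Both are convex and decreasing.

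**Lemma 2.** *The following hold whenever $3\le n\le p-1$.*

*(a) For $j\ne i$ and $a\in\{0,1\}$, $\ N^a_{ij}+(n-2)\,\mathbb E[Z^a_{ij}F_a(q)]\le t^a_j$.*

*(b) $(n-1)N^1_{ii}\le t^1_i$.*

*(c) The number $\tau=\mathbb E\operatorname{tr}C/(n-1)$ satisfies $\sum_k\min(\lambda_k,\tau)\ge(n-1)\tau$.*

Part (c) is a form of the Frobenius norm bound of Halko et al. [7].

*Proof.* All quantities are unchanged when $X$ is multiplied on the left by an orthogonal matrix. We may therefore take $x_i=(0,\dots,0,\sqrt s)$, where $s\sim\chi_n^2$ is independent of the other columns. Put $c=\lambda_is$. Let $z$ be the last row with coordinate $i$ deleted. Let $e',C',\omega'$ be the analogues of $e,C,\omega$ for the first $n-1$ rows with coordinate $i$ deleted.

Take $v$ to be the $j$th basis vector, with $j\ne i$. Put $\Delta=c+z^\top C'z$ and $\zeta=\langle z,e'\rangle$. Conditioning on the last row is a rank-one update:
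$$e_i=-\frac{\lambda_i\sqrt s\,\zeta}\Delta,\qquad e_{-i}=e'-\frac{\zeta\,C'z}\Delta,\qquad \omega=\omega'+\frac{\zeta^2}\Delta,$$
$$C_{ii}=\lambda_i\Big(1-\frac c\Delta\Big),\qquad C_{-i,-i}=C'-\frac{C'zz^\top C'}\Delta .$$
Comparing with (3) shows that $F_0(q)=\Delta/c$.

Let $\tilde z$ be an independent copy of $z$, which plays the role of a test input. Let $\Gamma$ be $cI_2$ plus the Gram matrix of $(z,\tilde z)$ under $C'$, so that $\Gamma_{11}=\Delta$. Put
$$r=(\zeta,\langle\tilde z,e'\rangle),\qquad J=r^\top\Gamma^{-1}r,\qquad d=\sqrt{\det\Gamma}.$$
Taking Schur complements gives
$$\langle\tilde z,e_{-i}\rangle^2=\frac{d^2}\Delta\Big(J-\frac{\zeta^2}\Delta\Big),\qquad \tilde z^\top C_{-i,-i}\tilde z=\frac{d^2}\Delta-c .$$
The second expression is nonnegative, so $d^2/c^2\ge F_0(q)$.

Now rotate the pair $(z,\tilde z)$ by an independent uniform angle. This preserves its law and leaves $d$ and $J$ unchanged. Let $\mu_1^2,\mu_2^2\ge c$ be the eigenvalues of $\Gamma$, and let $r_1,r_2$ be the coordinates of $r$ in its eigenbasis. After the rotation,
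$$\Delta=\mu_1^2\cos^2\varphi+\mu_2^2\sin^2\varphi,\qquad\zeta=r_1\cos\varphi+r_2\sin\varphi,$$
with $\varphi$ uniform. Elementary integration gives
$$\mathbb E_\varphi\frac1\Delta=\frac1d,\qquad \mathbb E_\varphi\frac{\zeta^2}{\Delta^2}=\frac J{2d},\qquad \mathbb E_\varphi\frac{\zeta^2}\Delta=H:=\frac{r_1^2/\mu_1+r_2^2/\mu_2}{\mu_1+\mu_2}.$$
We have $sZ^0_{ij}=c^2\zeta^2/\Delta^2$ and $sZ^1_{ij}=c\zeta^2/\Delta+\omega'c(1-c/\Delta)$. The averages over $\varphi$ are therefore as follows.

| Direction $i$ | Average | Other directions | Average |
|---|---|---|---|
| $sZ^0_{ij}$ | $c^2J/(2d)$ | $\langle\tilde z,e_{-i}\rangle^2$ | $dJ/2$ |
| $sC_{ii}$ | $c(d-c)/d$ | $\tilde z^\top C_{-i,-i}\tilde z$ | $d-c$ |
| $sZ^1_{ij}$ | $cH+\omega'c(d-c)/d$ | $\langle\tilde z,e_{-i}\rangle^2+\omega\,\tilde z^\top C_{-i,-i}\tilde z$ | $dJ-cH+\omega'(d-c)$ |

We claim that $dJ\ge(d+c)H$. For the coefficient of $r_1^2$, this says that $\mu_2(\mu_1+\mu_2)\ge\mu_1\mu_2+c$, which is true. The other coefficient is symmetric.

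So the right-hand average is at least $d^2/c^2$ times the left-hand one in the first row, and at least $d/c$ times it in the other two. Taking expectations,
$$\mathbb E[sZ^a_{ij}F_a(q)]\le t^a_j-N^a_{ij},\qquad\mathbb E[sC_{ii}]\le\mathbb E\operatorname{tr}C-\mathbb EC_{ii}.$$
When only $s$ varies, $q$ is proportional to $s$. By (3), $Z^0_{ij}F_0$ and $C_{ii}$ are then proportional to $(1+\lambda_iq)^{-1}$, and $Z^1_{ij}F_1$ is proportional to $(q(1+\lambda_iq))^{-1/2}$. Thus (2) applies to all three. This proves (a), and shows that $\mathbb EC_{ii}\le\tau$. Since also $C_{ii}\le\lambda_i$, summing over $i$ proves (c).

For (b), let $v$ be the $i$th basis vector. The first $n-1$ labels vanish, so $e_i=c/\Delta-1$, $e_{-i}=\sqrt s\,C'z/\Delta$ and $\omega=s/\Delta$. Hence
$$Z^1_{ii}=\frac{z^\top C'z}\Delta,\qquad\sum_{k\ne i}Z^1_{ki}=\frac{s\operatorname{tr}C'}\Delta .$$
Association in the variable $z^\top C'z$, given $C'$ and $s$, yields $N^1_{ii}\le\mathbb E[\operatorname{tr}C'/\Delta]$. Now apply (2) to $1/\Delta$. ∎

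### A.2 The Variance Saved by Shrinkage

To use the factor $F_a$ in Lemma 2, we must bound $q$ under the law weighted by $Z^a_{ij}$. That law may be dominated by rare, nearly singular designs. We control it by Gaussian integration by parts, a standard device in random matrix theory [13].

**Lemma 3.** *Let $I\subseteq\{1,\dots,p\}$ with $|I|>k$, and let $B=(\sum_{i\in I}\lambda_ix_ix_i^\top)^{-1}$ for independent standard Gaussian $x_i\in\mathbb R^k$. Let $b_l$ be the eigenvalues of $B$, let $T=\operatorname{tr}B$, and let $L(T)=\sum_{i\in I}\lambda_iT/(1+\lambda_iT)$.*

*Let $w\ge0$ be a symmetric, locally Lipschitz function of the $b_l$. Suppose that $w$ and all $|b_l\partial_lw|$ are integrable and are $O(T^{-1}+T^3)$. Then*
$$-\mathbb Ew-2\,\mathbb E\max_l(b_l\partial_lw)_-\ \le\ \mathbb E[w\,(L(T)-k)]\ \le\ \mathbb Ew+2\,\mathbb E\max_l(b_l\partial_lw)_+ .$$

*Proof.* Put $h_i=\lambda_ix_i^\top Bx_i$, so that $\sum_ih_i=k$. The divergence of $x_i\mapsto Bx_i$ is $T(1-h_i)-\lambda_ix_i^\top B^2x_i$. Integration by parts in $x_i$ against a function $\phi$ therefore gives
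$$\mathbb E\big[\phi\,(\lambda_iT(1-h_i)-h_i)\big]=\mathbb E\big[\phi\,\lambda_i^2x_i^\top B^2x_i\big]-\mathbb E\langle\nabla_{x_i}\phi,\lambda_iBx_i\rangle. \tag{4}$$
Take $\phi=w/(1+\lambda_iT)$. With the other columns fixed, $B$ is bounded and $1/T$ grows at most quadratically in $x_i$, so there is no boundary term. Summed over $i$, the left side is $\mathbb E[w(L(T)-k)]$.

Let $u_l$ be the unit eigenvectors of $B$, whose eigenvalues are almost surely distinct. Put
$$\pi_{il}=\lambda_ib_l\langle u_l,x_i\rangle^2,\qquad r_{il}=\frac{\lambda_ib_l}{1+\lambda_iT}.$$
Moving $x_i$ with velocity $\lambda_iBx_i$ changes $b_l$ at rate $-2\lambda_ib_l^2\pi_{il}$. So the right side of (4), summed over $i$, is
$$\mathbb E\sum_{i,l}\pi_{il}r_{il}\big[(1-2r_{il})w+2b_l\partial_lw\big].$$
Since $\sum_i\pi_{il}=1$ and $0\le r_{il}\le b_l/T$, we have $\sum_{i,l}\pi_{il}r_{il}\le1$ and $|1-2r_{il}|\le1$. Both bounds follow. ∎

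**Lemma 4.** *Let $\kappa=\frac78\kappa_{n+23}$ and $c_n=\frac{n-2}{3(n-1)}$. For $i\ge1$, $j\ne i$ and $a\in\{0,1\}$,*
$$N^a_{ij}\le\frac{t^a_j}{n-1}\Big(1-\frac{c_n\kappa}{\lambda_i+\kappa}\Big).$$

*Proof.* If $p\le n+23$, then $\kappa=0$, and the claim follows from Lemma 2(a). Otherwise, take $I=\{1,\dots,p\}\setminus\{i,j\}$ and $k=n$ in Lemma 3.

*Step 1: the weight has bounded degree.* Write $Q_{ij}=x_i^\top Bx_j$, and similarly $Q_{ii}$ and $Q_{jj}$. Put
$$\Xi=(1+\lambda_iQ_{ii})(1+\lambda_jQ_{jj})-\lambda_i\lambda_jQ_{ij}^2 .$$
By (3), $Z^0_{ij}=\lambda_i^2Q_{ij}^2/\Xi^2$ and $Z^1_{ij}=\lambda_iQ_{jj}/\Xi$. Let $w=\mathbb E[Z^a_{ij}\mid B]$, which is a symmetric function of the $b_l$. We claim that $b_l\partial_lw\le2w$.

Work in the eigenbasis of $B$. We have $\Xi=\det(I_2+Y^\top BY)$ for $Y=(\sqrt{\lambda_i}x_i,\sqrt{\lambda_j}x_j)$. Thus $\Xi\ge1$, and $\Xi$ is affine and nondecreasing in each $b_l$. This proves the claim for $a=1$.

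For $a=0$, write $Q_{ij}=\alpha+\delta$, where $\delta=b_lx_{il}x_{jl}$. Then
$$b_l\partial_l\frac{Q_{ij}^2}{\Xi^2}\le\frac{2\delta Q_{ij}}{\Xi^2}=\frac{2Q_{ij}^2}{\Xi^2}-\frac{2\alpha Q_{ij}}{\Xi^2}.$$
Changing the sign of $x_{jl}$ negates $\delta$ and fixes $\alpha$, $Q_{ii}$ and $Q_{jj}$. With $Q_{ii}$ and $Q_{jj}$ fixed, $Q_{ij}/\Xi^2$ is an odd increasing function $\psi(Q_{ij})$. Hence $\alpha[\psi(\alpha+\delta)+\psi(\alpha-\delta)]\ge0$, and the claim follows on taking expectations.

The same formulas show that $w$ and $|b_l\partial_lw|$ are $O(T+T^2)$, and justify differentiating under the expectation. Also $\mathbb ET^3<\infty$, since $|I|>n+21$.

*Step 2: the weighted mean of $T$.* Put $u=1/\kappa_{n+23}$ and $W=w\,(T-u)_+$. Then $b_l\partial_lW\le3W+uw$. Wherever $W>0$, we have $L(T)\ge n+21$. Lemma 3, applied to $W$, gives $21\,\mathbb EW\le7\,\mathbb EW+2u\,\mathbb Ew$. Therefore
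$$\mathbb E[Z^a_{ij}T]\le u\,\mathbb Ew+\mathbb EW\le\tfrac87u\,\mathbb Ew=N^a_{ij}/\kappa .$$

*Step 3: the weighted mean of $q$.* Condition on all columns except $x_i$, and note that $\operatorname{tr}K_{-i}^{-1}\le T$. By (3), $Z^1_{ij}$ is decreasing in $q$. Association gives $\mathbb E[Z^1_{ij}q]\le\mathbb E[Z^1_{ij}T]$.

For $a=0$, expand the square in (3) in the eigenbasis of $K_{-i}^{-1}$. The cross terms vanish by symmetry. Under the Gaussian law weighted by $x_{il}^2$, the mean of $q$ is at most $3\operatorname{tr}K_{-i}^{-1}$. Association under each of these laws gives $\mathbb E[Z^0_{ij}q]\le3\,\mathbb E[Z^0_{ij}T]$.

*Step 4: conclusion.* By Jensen's inequality and Lemma 2(a), $t^a_j\ge(1+(n-2)F)N^a_{ij}$, where $F=F_0(3/\kappa)$ for $a=0$ and $F=F_1(1/\kappa)$ for $a=1$. In both cases $1/F\le1-\kappa/(3(\lambda_i+\kappa))$. The lemma follows from the harmonic–arithmetic mean inequality
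$$\frac{n-1}{1+(n-2)F}\le\frac{1+(n-2)/F}{n-1}.\qquad∎$$

### A.3 The Student's Projection

Take $k=m$ and $I=\{1,\dots,p\}$ in the notation of Lemma 3. The student's $p\times m$ feature matrix has rows distributed as $\sqrt{\lambda_i}x_i^\top$, so $S_i=\mathbb Eh_i$. Let $\bar T=\mathbb ET$, which is finite.

**Lemma 5.**

*(a) For all $\alpha_1,\dots,\alpha_p\in[0,1]$, $\ \sum_i\alpha_iS_i/\lambda_i\ge\bar T\,(\sum_i\alpha_i-m-1)$.*

*(b) For all $j\ge1$, $\ S_j\le\lambda_j\bar T\,(1-S_j)$.*

*Proof.* (a) Equation (4) with $\phi=1$ gives $S_i/\lambda_i=\bar T-\eta_i$, where $\eta_i=\mathbb E[Th_i+\lambda_ix_i^\top B^2x_i]\ge0$. These numbers sum to $(m+1)\bar T$.

(b) First condition on all the vectors except $x_j$. Let $\beta_l$ be the eigenvalues of $\lambda_j(\sum_{i\ne j}\lambda_ix_ix_i^\top)^{-1}$, and let $\xi_l$ be the coordinates of $x_j$ in its eigenbasis. Then
$$G:=1-h_j=\frac1{1+\sum_l\beta_l\xi_l^2},\qquad\lambda_jT=\sum_l\beta_l-G\sum_l\beta_l^2\xi_l^2 .$$
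We claim that
$$\mathbb EG\cdot\mathbb E[\xi_l^2G]\le2\,\mathbb E[\xi_l^2G^2]. \tag{5}$$
Given the other coordinates, $G$ is a multiple of $1/(t^2+\xi_l^2)$ for some $t>0$. Let $\mu=e^{t^2/2}\int_t^\infty e^{-s^2/2}ds$ be Mills' ratio. Then
$$\mathbb E\frac1{t^2+\xi_l^2}=\frac\mu t,\qquad\mathbb E\frac{\xi_l^2}{t^2+\xi_l^2}=1-t\mu,\qquad2\,\mathbb E\frac{\xi_l^2}{(t^2+\xi_l^2)^2}=\frac\mu t-1+t\mu .$$
The conditional form of (5) thus reads $\mu^2+t\mu\ge1$. This is Birnbaum's inequality $\mu\ge(\sqrt{t^2+4}-t)/2$ [3]. Both conditional factors on the left of (5) decrease in $t$, so association gives (5) itself.

Integration by parts and (5) now yield
$$1-\mathbb EG=\mathbb EG\sum_l\beta_l-2\sum_l\beta_l^2\,\mathbb E[\xi_l^2G^2]\le\mathbb EG\cdot\mathbb E[\lambda_jT].$$
So $\mathbb EG\ge1/(1+\lambda_j\mathbb ET)$ conditionally. Averaging and applying Jensen's inequality gives $1-S_j\ge1/(1+\lambda_j\bar T)$. ∎

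### A.4 The Inherited Bias

Return to the teacher's $n\times n$ matrix $K$. Let $U=\mathbb E[1/(\xi^\top K^{-1}\xi)]$ for an independent standard Gaussian $\xi\in\mathbb R^n$, and put $\beta=\bar TU/4$.

**Lemma 6.**

*(a) For all $j\ge1$, $\ S_jN^0_{jj}\le\beta(1-S_j)$.*

*(b) $\beta\le m/(4(n-m-3))$.*

*(c) If $n\ge50$, then $\beta\le\frac27\bar T\kappa_{n-20}$.*

*Proof.* (a) We have $(1+\lambda_jq)^{-2}\le1/(4\lambda_jq)$ and $K_{-j}^{-1}\succeq K^{-1}$. In (3), we may replace $x_j$ by $\xi$, since both are independent of $K_{-j}$. This gives $N^0_{jj}\le U/(4\lambda_j)$. Now use Lemma 5(b).

(b) By rotation invariance, $U=\mathbb E[1/(K^{-1})_{nn}]/(n-2)$. The Schur complement $1/(K^{-1})_{nn}$ has mean $\mathbb E\operatorname{tr}C$, with $C$ formed from $n-1$ rows. Lemma 2(c) for $n-1$ rows shows that the numbers $\alpha_i=\min(\lambda_i/U,1)$ sum to at least $n-2$. By Lemma 5(a),
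$$m=\sum_iS_i\ge U\sum_i\alpha_iS_i/\lambda_i\ge U\bar T(n-m-3).$$

(c) Condition on $B=K^{-1}$, with eigenvalues $b_l$. Let $\Omega$ be an independent $17\times n$ standard Gaussian matrix, and let the columns of $O$ be an orthonormal basis of its kernel. Then
$$T':=\operatorname{tr}(O^\top KO)^{-1}=\operatorname{tr}\big(B-B\Omega^\top(\Omega B\Omega^\top)^{-1}\Omega B\big).$$
Apply Lemma 2(c) with spectrum $(b_l)$ and 17 rows. For $\tau=\mathbb E[T'\mid B]/16$, the numbers $\min(b_l/\tau,1)$ sum to at least 16. Decrease them until their sum is exactly 16. The resulting vector is a convex combination of zero–one vectors with 16 ones. By convexity of the reciprocal,
$$\mathbb E\Big[\frac1{\xi^\top B\xi}\,\Big|\,B\Big]\le\frac1\tau\,\mathbb E\frac1{\chi^2_{16}}=\frac1{14\tau}\le\frac87\,\mathbb E\Big[\frac1{T'}\,\Big|\,B\Big].$$

Unconditionally, $O^\top KO$ is distributed as $K$ with $n-17$ rows. Lemma 3 with $w=1/T'$ gives $\mathbb E[wL(T')]\ge(n-20)\mathbb Ew$. The function $L$ is concave, and the $w$-weighted mean of $T'$ is $1/\mathbb Ew$. Thus $\mathrm{df}(\mathbb Ew)=L(1/\mathbb Ew)\ge n-20$. It follows that $\mathbb Ew\le\kappa_{n-20}$, and so $U\le\frac87\kappa_{n-20}$. ∎

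### A.5 Proofs of the Main Results

Put $D=n-m-1$, so that $1-\rho=D/(n-1)$. Let $\kappa$ and $c_n$ be as in Lemma 4, and put $\beta_1=c_n\kappa\bar T$.

If $\kappa>0$, the numbers $\alpha_i=\mathbf 1(i\ne j)\lambda_i/(\lambda_i+\kappa)$ sum to at least $n$. Lemma 5(a) then gives $\sum_{i\ne j}S_i/(\lambda_i+\kappa)\ge\bar TD$. We bound the terms with $i\ne j$ by Lemma 4, and the term $i=j$ by Lemma 2(b) if $a=1$ and by Lemma 6(a) if $a=0$. Whether or not $\kappa>0$, we obtain
$$\sum_iS_iN^a_{ij}\le\big(\rho-(1-\rho)\beta_1\big)t^a_j+\beta(1-S_j)\mathbf 1(j\ge1).$$
By Lemma 1,
$$R^s-R^*\le\big(\rho-(1-\rho)\beta_1\big)R^t+\beta A+\frac{m(A+R^t)}{n^u-m-1}. \tag{6}$$

*Proof of Theorem 1.* Use $\beta_1\ge0$ and Lemma 6(b) in (6). ∎

*Proof of Theorem 2.* Take any $\beta_0$ with $0\le\beta_0\le\min\{\beta,\beta_1,m/(4D)\}$, and put $\theta=\rho-(1-\rho)\beta_0$. Then $\theta\in[\frac34\rho,\rho]$. By (1),
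$$\beta_0A\le\beta_0R^*=(\rho-\theta)R^d .$$
Subtracting (6) from $R^d-R^*=\rho R^d$ gives
$$R^d-R^s\ge\theta(R^d-R^t)-(\beta-\beta_0)A-\frac{m(A+R^t)}{n^u-m-1}.$$
It remains to choose $\beta_0$ so that $\beta-\beta_0\le50m/D^2$.

If $3\le D\le100$, take $\beta_0=0$. Lemma 6(b) suffices, since $D^2\le200(D-2)$.

If $D>100$, take $\beta_0$ as large as permitted. Lemma 6(b) gives $\beta-m/(4D)\le m/D^2$, so we need only bound $\beta-\beta_1$. Since $n\ge50$, we have $\frac78c_n\ge\frac27$. Lemma 6(c) therefore gives
$$\beta-\beta_1\le\tfrac27\,\bar T\,(\kappa_{n-20}-\kappa_{n+23}).$$
Let $k=n-D/2$. By convexity, $\kappa_{n-20}-\kappa_{n+23}\le43\kappa_k/(D/2)$. By Lemma 5(a) with $\alpha_i=\lambda_i/(\lambda_i+\kappa_k)$,
$$m\ge\sum_i\frac{\kappa_kS_i}{\lambda_i+\kappa_k}\ge\kappa_k\bar T\,(k-m-1)=\frac{\kappa_k\bar TD}2 .$$
Together these give $\beta-\beta_1\le\frac27\cdot43\cdot4\,m/D^2<50m/D^2$. ∎

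*Proof of Corollary 1.* (a) By (1), removing 50 labels raises the direct model's risk by $50mR^*/(D(D-50))$. This is at least $50mA/D^2$.

(b) We have $mA/D\le\rho R^d$ and $A+R^t\le2R^d$. Each subtracted term in Theorem 2 is therefore at most $\varepsilon\rho R^d/4$, while the first term is at least $3\varepsilon\rho R^d/4$. Now use (1). ∎

### A.6 Proofs for the Examples

*Proof of Proposition 1.* By isotropy, $S_i=m/p$ for $i\ge1$, so $R^s-R^*=(m/p)(R^t-\sigma^2)$. The standard formulas for the minimum norm interpolator and for least squares give
$$R^t=\frac2p\|v\|^2+(n+1)\sigma^2,\qquad R^d=\frac{n-1}{n-m-1}\Big(\sigma^2+\Big(1-\frac mp\Big)\|v\|^2\Big),$$
where $\|v\|$ now excludes the noise coordinate. Hence
$$R^s-R^*\ge\frac{mn\,R^t}{(n+1)(n+2)}\ge\frac{m\,R^t}{n+4}.$$
Subtracting this from (1) proves the inequality. The ratio $R^t/R^d$ is at most $2/(n-1)$ when $\sigma=0$, and at least $n-m-1$ when $v=0$. It is continuous in between. ∎

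*Proof of Proposition 2.* Fix an even integer $p_0>4/\varepsilon$, and put $m=p_0/2$, $M=p_0-1$ and $\sigma=0$. Let $\Lambda$ have $p_0$ eigenvalues equal to 1 and the rest equal to $\eta$. Let $v$ be a unit vector in the first block.

At $\eta=0$, the two feature spans are independent uniform subspaces of that block. Thus
$$R^*=\frac12,\qquad R^d-R^*=\frac m{2(n-m-1)},\qquad R^t=\frac{n-1}{p_0(n-p_0)},\qquad R^s-R^*=\frac{R^t}2 .$$
Both claimed inequalities hold strictly for large $n$. Fix such an $n$, and put $p=n+2$.

Given the projection $P_M$ onto the teacher's span, the teacher's error has second moment matrix
$$(I-P_M)vv^\top(I-P_M)+\frac{\|(I-P_M)v\|^2}{n-M-1}P_M .$$
All four risks are therefore expectations of bounded continuous functions of $P$ and $P_M$. If we write each feature as $\Lambda^{1/2}$ times a fixed standard Gaussian vector, these projections converge almost surely as $\eta\downarrow0$. So the inequalities persist for small $\eta>0$. ∎
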